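# A strong convergence theorem for common solutions of equilibrium and fixed-point problems, with an evaluation bound of optimal deterministic order in Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study common solutions of finitely many monotone generalized equilibrium problems and the fixed-point problems of countably many quasi-φ-asymptotically nonexpansive mappings. We construct a shrinking projection scheme that follows at most one orbit per step and chooses its length adaptively. The scheme converges strongly in every reflexive, smooth, locally uniformly convex Banach space, provided that a common solution exists and the mappings are closed and continuous at their fixed points.

For $K$ mappings that are Hölder continuous of order $\Theta\le1$, in a space with modulus of convexity of power type $q$, it reaches residual $\varepsilon$ after $O\big(\varepsilon^{-q/\Theta}(K+m(c\varepsilon^{q/\Theta}))\big)$ evaluations. Here $m(\eta)$ is the first index from which the asymptotic constants are at most $1+\eta$. In infinite-dimensional Hilbert space this order is optimal among deterministic methods, up to constant factors including one inside $m$, if $K\ge2$, the asymptotic constants are not all $1$, and the Hölder constant is at least $6$. For large Hölder constants we also find the optimal order when $K=1$ or all asymptotic constants equal $1$. It is then independent of $\Theta$.

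**MSC:** 47H09, 47J25, 65Y20

**Keywords:** Common solution, Equilibrium problem, Fixed-point problem, Strong convergence, Evaluation complexity

## 1. Introduction

The shrinking projection method of Takahashi, Takeuchi and Kubota [2] and related hybrid methods are standard tools for common solution problems. Banach space versions were developed by Takahashi and Zembayashi [3] and Kimura and Takahashi [4], and Chang et al. [5] treated uniformly Lipschitz families of quasi-φ-asymptotically nonexpansive mappings. In 2011, Qu and Cheng [1] added a system of generalized equilibrium problems and allowed uniformly Hölder mappings. Later papers treat mappings that are asymptotically quasi-φ-nonexpansive in the intermediate sense [6–9], and countable systems in Bregman geometry [10].

These convergence theorems do not estimate the work needed to reach a given accuracy. Kohlenbach and Lambov [11] obtained explicit bounds for Krasnoselski–Mann iterations of one asymptotically quasi-nonexpansive mapping, under a summability condition on its constants. For one nonexpansive mapping in Hilbert space, the optimal number of evaluations for residual $\varepsilon$ has order $1/\varepsilon$ [12,13]. We know of no earlier determination of how the optimal number depends on the asymptotic constants, the Hölder order and the size of the family.

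In what follows, $C$ is a nonempty closed convex subset of a real Banach space $E$. For $f_k:C\times C\to\mathbb R$ and $A_k:C\to E^*$, $1\le k\le N$, put
$$g_k(z,y)=f_k(z,y)+\langle y-z,A_kz\rangle ,\qquad \mathbb G=\{z\in C: g_k(z,y)\ge0\ \text{ for all } y\in C \text{ and all } k\}.$$
For a finite or infinite sequence of mappings $S_i:C\to C$, let $\mathbb F$ be the set of common fixed points. We seek a point of $\Omega=\mathbb F\cap\mathbb G$.

Theorem 3.1 of [1] gives a sequence converging strongly to $\Pi_\Omega x_0$ in a uniformly smooth, strictly convex space with the Kadec–Klee property. In the notation of Section 2, its assumptions are the following.

- (C₁) Each $A_k$ is $\delta_k$-inverse-strongly monotone, $f_k$ satisfies (B₁)–(B₃), and $f_k(z,y)+f_k(y,z)\le\beta_k\|A_kz-A_ky\|^2$ with $0\le\beta_k\le\delta_k$. (The square is missing in the printed theorem. We read it as in Lemma 2.3 of [1].)
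- (C₂) The $S_i$ are closed, and $\phi(p,S_i^tx)\le l_t\phi(p,x)$ for $p\in\mathbb F$, $x\in C$, $t\ge1$, where $1\le l_t\to1$.
- (C₃) $\mathbb F$ is bounded. For each $i$, the iterates $S_i^t$ are, uniformly in $t$, either Lipschitz on bounded sets or Hölder of order $\Theta_i$.
- (C₄) $\Omega\ne\emptyset$.

Step $n$ of that scheme uses $S_i^nx_n$ for every $i$.

Replacing $l_t$ by $\sup_{s\ge t}l_s$, we always take $\{l_t\}$ nonincreasing, and we set
$$m(\eta)=\min\{t\ge1:l_t\le1+\eta\},\qquad\eta>0 .$$

Our aim is a sharp quantitative form of this theorem. Theorem 3.1 obtains the same limit by a different scheme under weaker assumptions. Theorem 3.2 bounds the number of evaluations, using Hölder continuity of the mappings but not of their iterates. Section 4 proves matching lower bounds for deterministic methods in infinite-dimensional Hilbert space, with examples satisfying all of (C₁)–(C₄).

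For instance, take $K\ge2$ mappings with Hölder constant $L\ge6$, order $\Theta\le1$ and $l_t=1+t^{-\alpha}$, with a solution within distance $2$ of $x_0$. For small $\varepsilon$, the optimal number of evaluations then has order
$$K\,(L/\varepsilon)^{2/\Theta}+(L/\varepsilon)^{\frac2\Theta\left(1+\frac1\alpha\right)} .$$
Our scheme attains this order without knowing $L$, $\Theta$ or $\varepsilon$.

Several ingredients are borrowed. The relaxed half-spaces are those of [1,5], and selecting a most violated constraint goes back to Agmon [14]. The use of closedness in place of demiclosedness is as in [1,15]. The lower bounds use the resisting-oracle technique of Nemirovsky and Yudin [16], with a shift like the one in [13], and one of them uses the retraction theorem of [17]. The new ingredients are the stopping rule for the orbits and the mappings of Section 4.

## 2. Preliminaries

In Sections 2 and 3, $E$ is reflexive, smooth and *locally uniformly convex*. The last condition means that $\|y_n\|\to\|u\|$ and $\|u+y_n\|\to2\|u\|$ imply $y_n\to u$. Such a space is strictly convex and has the Kadec–Klee property. Its normalized duality mapping $J:E\to E^*$ is bijective and norm-to-weak continuous [19].

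The Lyapunov functional is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$. We use the following facts [18]:
$$(\|x\|-\|y\|)^2\le\phi(x,y),\tag{2.1}$$
$$\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x),\qquad z\in D.\tag{2.2}$$
A mapping $S$ is *closed* if $x_n\to x$ and $Sx_n\to y$ imply $Sx=y$.

**Remark 2.1.** Every reflexive, strictly convex space with the Kadec–Klee property and a Fréchet differentiable norm is locally uniformly convex. In particular, the spaces of [1] are covered.

To see this, let $u,y_n$ be unit vectors with $\|u+y_n\|\to2$, and let $\psi_n$ be a unit functional norming $u+y_n$. Then $\psi_n(u)\to1$ and $\psi_n(y_n)\to1$. Šmulyan's criterion [20] gives $\psi_n\to Ju$, so $\langle y_n,Ju\rangle\to1$. By strict convexity, $u$ is the only weak cluster point of $\{y_n\}$. The Kadec–Klee property gives $y_n\to u$.

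Our stopping rule uses the Jensen difference
$$\Delta(x,y)=\|x\|^2+\|y\|^2-\tfrac12\|Jx+Jy\|^2 .$$
With $w=J^{-1}\big(\frac12(Jx+Jy)\big)$, we have $\phi(z,x)+\phi(z,y)=2\phi(z,w)+\Delta(x,y)$. Hence
$$\Delta(x,y)=\min_{z\in E}\,[\phi(z,x)+\phi(z,y)].\tag{2.3}$$
For $R,\tau>0$, put
$$\mu_R(\tau)=\inf\{\Delta(x,y):\|x\|\le R,\ \|x-y\|\ge\tau\}.$$
In Hilbert space, $\Delta(x,y)=\frac12\|x-y\|^2$ and $\mu_R(\tau)=\tau^2/2$.

**Lemma 2.1** (compare [1, Lemma 2.2]).

(1) *If $\phi(z_n,y_n)\to0$ and one of the two sequences converges to $u$, then so does the other.*

(2) *If $x_n\to u$ and $\Delta(x_n,y_n)\to0$, then $y_n\to u$.*

*Proof.* (1) By (2.1), both norms tend to $\|u\|$, which settles the case $u=0$. Also $\langle z_n,Jy_n\rangle\to\|u\|^2$, so
$$\|z_n+y_n\|\,\|y_n\|\ge\langle z_n+y_n,Jy_n\rangle\to2\|u\|^2 .$$
For $u\neq0$ this gives $\|z_n+y_n\|\to2\|u\|$. Replace the convergent sequence by $u$ and use local uniform convexity.

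(2) Take minimizers $z_n$ in (2.3) and apply (1) twice. □

**Lemma 2.2.** *Suppose that the modulus of convexity satisfies $\delta_E(s)\ge c_0s^q$ on $[0,2]$, where $c_0>0$ and $q\ge2$. Then*
$$\mu_R(\tau)\ge\min\{\tfrac1{16},\,4^{1-q}c_0(R+1)^{2-q}\}\,\tau^q,\qquad0<\tau\le1 .$$

*Proof.* Let $\|x\|\le R$ and $\|x-y\|\ge\tau$, and let $z$ attain (2.3). Put $v=x$ if $\|z-x\|\ge\tau/2$, and $v=y$ otherwise. Then
$$\Delta(x,y)\ge\phi(z,v),\qquad\|z-v\|\ge\tau/2,\qquad a:=\min\{\|z\|,\|v\|\}\le R+1 .$$
If $\big|\|z\|-\|v\|\big|\ge\tau/4$, then $\phi(z,v)\ge\tau^2/16$ by (2.1).

Otherwise $a>0$. Write $\hat z,\hat v$ for the normalized vectors. Since $\|z-v\|\le\big|\|z\|-\|v\|\big|+a\|\hat z-\hat v\|$, we have $a\|\hat z-\hat v\|\ge\tau/4$. Moreover,
$$1+\langle\hat z,J\hat v\rangle\le\|\hat z+\hat v\|\le2-2\delta_E(\|\hat z-\hat v\|).$$
Therefore
$$\phi(z,v)\ge2\|z\|\|v\|\,(1-\langle\hat z,J\hat v\rangle)\ge4c_0a^2\|\hat z-\hat v\|^q\ge4c_0(R+1)^{2-q}(\tau/4)^q.\qquad\square$$

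A bifunction $g$ on $C\times C$ is *monotone* if $g(z,y)+g(y,z)\le0$. The usual further conditions are:

- (B₁) $g(z,z)=0$;
- (B₂) $\limsup_{s\downarrow0}g(z+s(x-z),y)\le g(z,y)$;
- (B₃) $g(z,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3** (see [3] and [1, Lemma 2.3]). *Let $g$ be monotone and satisfy (B₁)–(B₃), and let $r>0$. For each $x\in E$ there is a unique $Ux\in C$ such that*
$$g(Ux,y)+\tfrac1r\langle y-Ux,JUx-Jx\rangle\ge0,\qquad y\in C .$$
*The fixed points of the resolvent $U$ form the closed convex set $G=\{z\in C:g(z,\cdot)\ge0\}$, and $\phi(p,Ux)\le\phi(p,x)$ for $p\in G$. If $x_n\to u$ and $Ux_n\to u$, then $u\in G$.*

*Proof.* We check only the last assertion, whose proof in [1] uses uniform smoothness. Since $JUx_n-Jx_n\rightharpoonup0$, monotonicity gives
$$g(y,Ux_n)\le\tfrac1r\langle y-Ux_n,JUx_n-Jx_n\rangle\to0 .$$
So $g(y,u)\le0$ for all $y\in C$. For $y_s=u+s(y-u)$ with $0<s\le1$, conditions (B₁) and (B₃) give $0\le sg(y_s,y)+(1-s)g(y_s,u)$. Hence $g(y_s,y)\ge0$, and (B₂) yields $g(u,y)\ge0$. □

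**Definition 2.1.** The family $\{S_i\}$ has *vanishing excess* if, for each $i$ and $M>0$, there is a nonincreasing sequence $e_{i,t}(M)\in[0,\infty]$ tending to $0$ as $t\to\infty$ such that
$$\phi(p,S_i^tx)\le\phi(p,x)+e_{i,t}(M)\quad\text{whenever }p\in\mathbb F,\ x\in C,\ \phi(p,x)\le M.\tag{2.4}$$

Under (C₂) one can take $e_{i,t}(M)=(l_t-1)M$. The definition also allows additive errors, as in the intermediate-sense condition of [6], and requires no uniformity in $i$.

**Lemma 2.4.** *If the $S_i$ are closed and have vanishing excess, then $\mathbb F$ is closed and convex.*

*Proof.* If $p_j\in\mathbb F$ and $p_j\to w$, then (2.4) with $x=w$ gives $\phi(w,S_i^tw)\le e_{i,t}(1)$ in the limit.

Next let $w=sp+(1-s)p'$ with $p,p'\in\mathbb F$ and $0<s<1$. The expression $s\phi(p,y)+(1-s)\phi(p',y)-\phi(w,y)$ does not depend on $y$. Comparing $y=w$ with $y=S_i^tw$ gives $\phi(w,S_i^tw)\le e_{i,t}(M)$ for $M>\max\{\phi(p,w),\phi(p',w)\}$.

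In both cases $S_i^tw\to w$ by Lemma 2.1. Then also $S_i(S_i^tw)\to w$, and closedness gives $S_iw=w$. □

**Example 2.1.** On the closed unit disc of $\mathbb C$, let $Sz=e^{\mathrm i(1+|z|)}z$. This mapping is Lipschitz, preserves $|z|$ and fixes only $0$, so the results of Section 3 apply to it. It does not satisfy (C₃), because $|S^t(1)-S^t(1-\pi/t)|=2-\pi/t$ for $t\ge4$.

## 3. Strong convergence theorem

Fix $r>0$ and let $U_k$ be the resolvent of $g_k$. Choose nonincreasing weights $w_i\in(0,\infty]$ such that
$$K(\varepsilon)=\#\{i:w_i>\varepsilon\}$$
is finite for every $\varepsilon>0$. For a family of $K$ mappings we take all $w_i=\infty$, so that $K(\varepsilon)=K$.

The *residual* $\rho(x)$ of $x\in C$ is the largest term of the list
$$\|x-U_1x\|,\ \dots,\ \|x-U_Nx\|,\ \min\{w_1,\|x-S_1x\|\},\ \min\{w_2,\|x-S_2x\|\},\ \dots\tag{3.1}$$
Thus $\rho(x)\le\varepsilon$ means that every $U_k$, and every $S_i$ with $i\le K(\varepsilon)$, moves $x$ by at most $\varepsilon$.

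To find $\rho(x)$, we compute the terms in order and stop once the next weight does not exceed the largest term found. If $\rho(x)>\varepsilon$, this takes at most $K(\varepsilon)$ evaluations of the $S_i$.

**Theorem 3.1.** *Let $E$ be reflexive, smooth and locally uniformly convex. Assume that*

- (H₁) *each $g_k$ is monotone and satisfies (B₁)–(B₃);*
- (H₂) *$\{S_i\}$ has vanishing excess, and each $S_i$ is closed and is continuous at each of its fixed points;*
- (H₃) *$\Omega\ne\emptyset$.*

*Let $x_0\in C$ and $H_0=C$. Choose $M>0$ with $\phi(p,x_0)\le M$ for at least one $p\in\Omega$, and write $e_{i,t}=e_{i,t}(M)$. Given $x_n$, select the first largest term of (3.1) at $x=x_n$.*

(a) *If this term belongs to $U_k$, put $y_n=U_kx_n$ and $\xi_n=0$.*

(b) *If it belongs to $S_i$, let $t_n$ be the least $t\ge1$ such that*
$$D_{n,t}:=\max\{\Delta(x_n,S_i^tx_n),\ \Delta(x_n,S_i^{t+1}x_n)\}\ge2e_{i,t}.\tag{3.2}$$
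*Choose $y_n\in\{S_i^{t_n}x_n,S_i^{t_n+1}x_n\}$ with $\Delta(x_n,y_n)=D_{n,t_n}$, and put $\xi_n=e_{i,t_n}$.*

*In either case set*
$$\begin{cases}H_{n+1}=\{z\in H_n:\phi(z,y_n)\le\phi(z,x_n)+\xi_n\},\\ x_{n+1}=\Pi_{H_{n+1}}x_0 .\end{cases}$$
*Then the sequence is well defined, $\rho(x_n)\to0$, $x_n\to\Pi_\Omega x_0$, and*
$$\sum_{n=0}^\infty\Delta(x_n,y_n)\le4M.\tag{3.3}$$

*Proof.* By Lemmas 2.3 and 2.4, $\Omega$ is closed and convex. Put $p^*=\Pi_\Omega x_0$, so that $\phi(p^*,x_0)\le M$. The argument has five steps.

**Step 1.** *The sequence is well defined and $p^*\in H_n$.*

Suppose that $H_n$ is closed and convex, $p^*\in H_n$ and $x_n=\Pi_{H_n}x_0$. This holds for $n=0$.

In case (b) the selected term exceeds the first term of (3.1), so $S_ix_n\ne x_n$. If (3.2) failed for every $t$, then $\Delta(x_n,S_i^tx_n)\to0$ as $t\to\infty$. Lemma 2.1 would give $S_i^tx_n\to x_n$, and closedness would give $S_ix_n=x_n$. Hence $t_n$ exists.

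By (2.2), $\phi(p^*,x_n)\le M$. Lemma 2.3 in case (a), and (2.4) with $e_{i,t_n+1}\le e_{i,t_n}$ in case (b), show that $p^*\in H_{n+1}$. The inequality defining $H_{n+1}$ is affine in $z$, so $H_{n+1}$ is closed and convex. This completes the induction. In particular,
$$\phi(x_n,x_0)\le\phi(p^*,x_0)\le M,\qquad\|x_n\|\le R:=\|x_0\|+\sqrt M.\tag{3.4}$$

**Step 2.** *Inequality (3.3) holds.*

In both cases $\xi_n\le\frac12\Delta(x_n,y_n)$. By (2.3) and $x_{n+1}\in H_{n+1}$,
$$\Delta(x_n,y_n)\le\phi(x_{n+1},x_n)+\phi(x_{n+1},y_n)\le2\phi(x_{n+1},x_n)+\tfrac12\Delta(x_n,y_n).$$
Together with (2.2), this gives
$$\Delta(x_n,y_n)\le4\phi(x_{n+1},x_n)\le4\,[\phi(x_{n+1},x_0)-\phi(x_n,x_0)].$$
Sum over $n$ and use (3.4).

**Step 3.** *The sequence converges strongly.*

The bounded sequence $\{x_n\}$ has weak cluster points, and all of them lie in $H_\infty=\bigcap_nH_n$. Put $u=\Pi_{H_\infty}x_0$. Since $\phi(x_n,x_0)\le\phi(u,x_0)$, weak lower semicontinuity shows that every weak cluster point equals $u$, and that $\phi(x_n,x_0)\to\phi(u,x_0)$. Thus $x_n\rightharpoonup u$ and $\|x_n\|\to\|u\|$, so $x_n\to u$.

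**Step 4.** *We have $\rho(x_n)\to0$ and $u\in\Omega$.*

Suppose that $\rho(x_n)>\varepsilon>0$ along a subsequence. Only finitely many terms of (3.1) can be selected at these steps, so we may assume that the same one is always selected.

If it belongs to $U_k$, then (3.3) and Lemma 2.1 give $U_kx_n\to u$. This contradicts $\|x_n-U_kx_n\|>\varepsilon$.

If it belongs to $S_i$, then $D_{n,t_n}\to0$ by (3.3). Hence both $S_i^{t_n}x_n$ and $S_i(S_i^{t_n}x_n)$ tend to $u$. Closedness gives $S_iu=u$, and continuity at $u$ gives $S_ix_n\to u$. This contradicts $\|x_n-S_ix_n\|>\varepsilon$.

So $\rho(x_n)\to0$. Since every $w_i$ is positive, $S_ix_n\to u$ and $U_kx_n\to u$ for all $i$ and $k$. Closedness and Lemma 2.3 give $u\in\Omega$.

**Step 5.** *The limit is $p^*$.*

By (3.4), $\phi(u,x_0)\le\phi(p^*,x_0)$. Since $u\in\Omega$, it follows that $u=p^*$. □

**Remark 3.1.** A suitable $M$ need not be known in advance. Start with $M=1$, and restart from $x_0$ with $2M$ whenever $H_{n+1}$ contains no $z$ with $\phi(z,x_0)\le M$. By Step 1 there are only finitely many restarts. In the last run, Steps 2–4 need only the bound $\phi(x_n,x_0)\le M$. They produce $u\in\Omega$ with $\phi(u,x_0)\le M$, so Theorem 3.1 applies to that run.

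An *evaluation* means one application of one mapping $S_i$ to one point.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $L\ge1$, $0<\Theta\le1$ and $0<\varepsilon\le L$. Suppose that, for all $i\le K(\varepsilon)$,*
$$\|S_ix-S_iy\|\le L\|x-y\|^\Theta\qquad(x,y\in C,\ \|x\|\le R,\ \|x-y\|\le1),\tag{3.5}$$
*with $R$ as in (3.4). Put $\tau=(\varepsilon/(2L))^{1/\Theta}$, and assume that $\mu:=\mu_R(\tau)>0$. Let $\nu\ge1$ be an integer with $e_{i,\nu}\le\mu/2$ for all $i\le K(\varepsilon)$.*

*Then $\rho(x_n)>\varepsilon$ for at most $4M/\mu$ indices $n$. The first iterate with $\rho(x_n)\le\varepsilon$ is obtained with at most*
$$\frac{4M}{\mu}\,\big(K(\varepsilon)+\nu\big)$$
*evaluations, $4MN/\mu$ resolvent computations and $4M/\mu$ projections.*

*Proof.* Consider a step with $\rho(x_n)>\varepsilon$. Note that $\tau\le\min\{\varepsilon/2,1/2\}$.

In case (a), $\|x_n-y_n\|>\tau$, so $\Delta(x_n,y_n)\ge\mu$.

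In case (b), suppose that for some $t$ both $S_i^tx_n$ and $S_i^{t+1}x_n$ lie within distance $\tau$ of $x_n$. Then
$$\|x_n-S_ix_n\|\le\|x_n-S_i^{t+1}x_n\|+\|S_i(S_i^tx_n)-S_ix_n\|\le\tau+L\tau^\Theta\le\varepsilon ,$$
which is false. Thus $D_{n,t}\ge\mu$ for every $t$. Consequently $t_n\le\nu$ and $\Delta(x_n,y_n)\ge\mu$.

By (3.3), there are at most $4M/\mu$ such steps. Each uses $N$ resolvents, one projection, at most $K(\varepsilon)$ evaluations for (3.1), and at most $\nu$ further evaluations for $S_i^2x_n,\dots,S_i^{t_n+1}x_n$. □

Specializing to the assumptions of [1] gives the following result.

**Corollary 3.1.** *Let $E$ be uniformly smooth and strictly convex with the Kadec–Klee property, and assume (C₁)–(C₄). Then the scheme of Theorem 3.1, with $e_{i,t}=(l_t-1)M$, converges strongly to $\Pi_\Omega x_0$.*

*Suppose further that there are $K$ mappings and that $E$ has modulus of convexity of power type $q$. Let $\Theta=\min\{1,\Theta_1,\dots,\Theta_K\}$, with $\Theta_i=1$ in the Lipschitz case. Then there is $c>0$ such that, for every $\varepsilon\in(0,1]$, residual at most $\varepsilon$ is reached within*
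$$c^{-1}\varepsilon^{-q/\Theta}\big(K+m(c\,\varepsilon^{q/\Theta})\big)$$
*evaluations. The constant $c$ depends only on $E$, $\|x_0\|$, $M$, $\Theta$ and a constant $L$ in (3.5).*

*Proof.* Condition (C₁) implies (H₁), because $A_k$ is Lipschitz and
$$g_k(z,y)+g_k(y,z)\le(\beta_k-\delta_k)\|A_kz-A_ky\|^2\le0 .$$
Conditions (C₂) and (C₃) imply (H₂), and for a finite family they also give (3.5) with some $L\ge1$. Apply Remark 2.1, Lemma 2.2 and Theorems 3.1 and 3.2. □

## 4. Optimality of the evaluation bound

Fix $K\ge1$, $L\ge1$, $\Theta\in(0,1]$ and a nonincreasing sequence $l_t\to1$. Call a $K$-tuple of self-mappings of a Hilbert space *admissible* if it has exactly one common fixed point $p$, this point satisfies $\|p\|\le2$, and
$$\|S_i^tz-p\|^2\le l_t\|z-p\|^2,\qquad\|S_i^tz-S_i^tz'\|\le L\|z-z'\|^\Theta$$
for all $i,t,z,z'$. With $f_k=0$ and $A_k=0$, such a tuple satisfies (C₁)–(C₄), and $\rho(z)=\max_i\|z-S_iz\|$.

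Let $\mathcal H$ be an infinite-dimensional real Hilbert space. A *deterministic method* submits queries $(i,z)$, receives the answers $S_iz$, and finally outputs a point. Its choices may depend in any way on $K,L,\Theta,\{l_t\},\varepsilon$ and the earlier answers. Let $Q(\varepsilon)$ be the least number of queries with which some such method finds a point with $\rho\le\varepsilon$ for every admissible tuple on $\mathcal H$.

Suppose that $(S_i)$ is admissible on $X$ and $V:X\to\mathcal H$ is a linear isometry. Since $V^*V=I$, the tuple $(VS_iV^*)$ is admissible on $\mathcal H$. Its residual at $z$ is at least that of $(S_i)$ at $V^*z$. We call the components of $V^*z$ the *coordinates* of $z$.

The constructions depend on a parameter $\theta\in(0,\frac12]$. Put
$$\kappa=\lfloor\theta^{-2}\rfloor,\qquad\sigma=\kappa^{-1/2},\qquad\nu=m(5\theta^2).$$
Since $\kappa\ge4$, we have $\kappa\ge\frac45\theta^{-2}$. It follows that
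$$\theta\le\sigma\le\tfrac12,\qquad4\sigma^2\le5\theta^2,\qquad l_t\ge1+4\sigma^2\quad(t<\nu),\tag{4.1}$$
$$\kappa\max\{\nu,K-1\}\ge\frac{K+\nu}{4\theta^2}.\tag{4.2}$$

The first lemma turns a discrepancy of size $\sigma$ into a residual of order $\sigma^\Theta$, while affecting only the first iterate. Write $\mathbf e_1,\dots,\mathbf e_K$ for the standard basis of $\mathbb R^K$.

**Lemma 4.1.** *Let $K\ge2$. Let $T_1,\dots,T_K$ be self-mappings of a Hilbert space $X$ with a unique common fixed point $p$, $\|p\|\le2$, and let $\chi_i:X\to[0,\sigma]$. Assume that*

(i) *all $T_i^t$ and $\chi_i$ are $3$-Lipschitz, and each $T_i(X)$ has diameter at most $2$;*

(ii) *$\chi_i\circ T_i=0$, and $\chi_i(z)=0$ whenever $\|z-p\|<\frac12$;*

(iii) *$\|T_i^tz-p\|^2\le\min\{l_t,1+4\sigma^2\}\|z-p\|^2$ for all $i,t,z$.*

*Let $L\ge6$, $\lambda=L/6$ and $l_1\ge1+8\lambda^2\sigma^{2\Theta}$. Then the mappings*
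$$S_i(z,b)=\big(T_iz,\ \lambda\chi_i(z)^\Theta\mathbf e_i\big),\qquad(z,b)\in X\times\mathbb R^K,\tag{4.3}$$
*form an admissible tuple, and $\rho(z,b)\ge\frac\lambda2\max_i\chi_i(z)^\Theta$.*

*Proof.* By (ii), the only common fixed point is $(p,0)$, and $S_i^t(z,b)=(T_i^tz,0)$ for $t\ge2$. So (iii) gives the first admissibility inequality for $t\ge2$. For $t=1$, (ii) and (iii) give
$$\|S_i(z,b)-(p,0)\|^2\le(1+4\sigma^2+4\lambda^2\sigma^{2\Theta})\|z-p\|^2\le l_1\|z-p\|^2 .$$
For two points at distance $\delta$, the images under $S_i^t$ are at distance at most
$$\min\{3\delta,2\}+\lambda(3\delta)^\Theta\le3(1+\lambda)\delta^\Theta\le L\delta^\Theta .$$
Finally, $\|S_i(z,b)-S_j(z,b)\|\ge\lambda\chi_i(z)^\Theta$ for $j\ne i$. The triangle inequality gives the bound on $\rho$. □

The next construction accounts for the term $\nu$. Put $d=\kappa\nu$ and $\gamma=d^{-1/2}$. For $v=(x,y)\in\mathbb R^{2d}\times\mathbb R$, let $\bar x$ and $\bar y$ be the metric projections of $x$ onto $[0,\gamma]^{2d}$ and of $y$ onto $[0,1]$. Define
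$$Wx=(\gamma,\bar x_1,\dots,\bar x_{2d-1}),\qquad\omega(x)=\|(\bar x_{d+1},\dots,\bar x_{2d})\|\in[0,1],$$
$$Bv=\big(Wx,\ \max\{\bar y,\omega(x)\}\big),\qquad h(v)=\big(\sigma-\max\{\bar y,\omega(x)\}\big)_+ .$$
Put $h_t=h\circ B^{t-1}$ and $p_B=((\gamma,\dots,\gamma),1)$, so that $\|p_B\|^2=3$.

**Lemma 4.2.**

(1) *The only fixed point of $B$ is $p_B$. Each $B^t$ is $\sqrt2$-Lipschitz, each $h_t$ is $1$-Lipschitz, and $h_{t+1}\le h_t\le\sigma$. Also $h(v)=0$ whenever $\|v-p_B\|<\frac12$.*

(2) *For all $t\ge1$ and all $v$,*
$$\|B^tv-p_B\|^2+h_t(v)^2\le\min\{l_t,1+4\sigma^2\}\,\|v-p_B\|^2 .$$

(3) *Let $Y$ be a separable Hilbert space, and let $S_i(v,s)=(Bv,\Psi_i(h(v),s))$ with given maps $\Psi_i:[0,\sigma]\times Y\to Y$. For every deterministic method using at most $\kappa\nu$ queries, there is a linear isometry $V$ such that the coordinates of the output for $(VS_iV^*)$ satisfy $y=0$ and $h(v)=\sigma$.*

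*Proof.* (1) The equation $Wx=x$ forces $x=(\gamma,\dots,\gamma)$, and then $\omega(x)=1$. This identifies the fixed point. Next,
$$B^tv=(W^tx,y_t),\qquad y_t=\max\{\bar y,\omega(x),\dots,\omega(W^{t-1}x)\},\qquad h_t(v)=(\sigma-y_t)_+ .$$
Since $W$ and $\omega$ are $1$-Lipschitz and $y_t$ is nondecreasing in $t$, the Lipschitz and monotonicity claims follow. If $h(v)>0$, then $y<\sigma\le\frac12$, so $\|v-p_B\|>\frac12$.

(2) We have $|y_t-1|\le|y-1|$ and
$$\|B^tv-p_B\|^2=\sum_{j\le2d-t}(\gamma-\bar x_j)^2+(y_t-1)^2\le\|v-p_B\|^2 .$$
By (1), $h_t(v)^2\le4\sigma^2\|v-p_B\|^2$. With (4.1), this proves the claim for $t<\nu$.

For $t\ge\nu$, the last $\nu$ coordinates are absent from the sum. Since $\gamma\sqrt\nu=\sigma$ and $\nu\le d$, the triangle inequality gives
$$\Big(\sum_{j>2d-\nu}(\gamma-\bar x_j)^2\Big)^{1/2}\ge(\sigma-\omega(x))_+\ge h(v)\ge h_t(v).$$
Hence the left side in (2) is at most $\|v-p_B\|^2$.

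(3) We may assume that exactly $d$ queries are made. Fix $V$ on $Y$, with an image of infinite codimension. The images $u_1,\dots,u_{2d+1}$ of the remaining basis vectors are chosen during the run, orthonormal and orthogonal to $V(Y)$.

When the $j$-th query point $z_j$ arrives, choose $u_j$ orthogonal to $z_1,\dots,z_j$. After the output is given, choose $u_{d+1},\dots,u_{2d+1}$ orthogonal to all query points and to the output.

Whatever the later choices are, the coordinates of $z_j$ satisfy $y=0$ and $x_k=0$ for $k\ge j$. Thus $h(v)=\sigma$, and $Bv$ is supported on the first $j$ coordinates. The $j$-th answer can therefore be given using only $u_1,\dots,u_j$ and $V|_Y$, and it agrees with the final tuple. The output has $y=0$ and $x_k=0$ for $k>d$, so $h(v)=\sigma$. □

The last construction accounts for the term $K$. Let $K\ge2$, and choose labels $\iota(1),\dots,\iota(2\kappa)\in\{1,\dots,K\}$ with consecutive labels distinct. For $x\in\mathbb R^{2\kappa}$, now let $\bar x$ be its projection onto $[0,\sigma]^{2\kappa}$, and put $\bar x_0=\sigma$. Define
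$$(T_ix)_j=\begin{cases}\max\{\bar x_j,\ \min\{\sigma,2\bar x_{j-1}\}\},&\iota(j)=i,\\ \bar x_j,&\iota(j)\ne i,\end{cases}$$
$$\chi_i(x)=\min\Big\{\|T_ix-\bar x\|_\infty,\ \big(\sigma-\|(\bar x_{\kappa+1},\dots,\bar x_{2\kappa})\|\big)_+\Big\}.$$

**Lemma 4.3.**

(1) *These mappings have the unique common fixed point $p=(\sigma,\dots,\sigma)$, with $\|p\|^2=2$, and they satisfy (i)–(iii) of Lemma 4.1.*

(2) *If $x_j=0$ for all $j>\kappa$, then some $i$ satisfies both $\chi_i(x)\ge\sigma/2$ and $\|x-T_ix\|\ge\sigma/2$.*

(3) *Define $S_i$ by (4.3), with any fixed $\lambda\ge0$. For every deterministic method using at most $\kappa(K-1)$ queries, there are labels and a linear isometry $V$ such that the coordinates of the output for $(VS_iV^*)$ satisfy $x_j=0$ for all $j>\kappa$.*

*Proof.* (1) A common fixed point lies in $[0,\sigma]^{2\kappa}$ and satisfies $x_j\ge\min\{\sigma,2\bar x_{j-1}\}$ for all $j$. By induction it equals $p$, which is indeed fixed.

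Since consecutive labels differ, $T_i^2=T_i$, and hence $\chi_i\circ T_i=0$. The $j$-th coordinates of $T_ix$ and of $T_ix-\bar x$ depend only on $x_j$ and $x_{j-1}$. They are $1$-Lipschitz in the former and $2$-Lipschitz in the latter. This gives the Lipschitz bounds in (i), and the box has diameter $\sqrt2$.

If $\chi_i(x)>0$, the last $\kappa$ coordinates show that $\|x-p\|\ge\|\bar x-p\|>1-\sigma\ge\frac12$. Finally, $\bar x_j\le(T_ix)_j\le\sigma$, so $\|T_ix-p\|\le\|x-p\|$.

(2) Take the first $j\ge1$ with $\bar x_j<\sigma/2$, and put $i=\iota(j)$. Then $(T_ix)_j=\sigma$, and the second entry of the minimum defining $\chi_i(x)$ equals $\sigma$.

(3) Fix $V$ on $\mathbb R^K$. During the run we maintain the first $n$ labels and the images $u_1,\dots,u_n$ of the first $n$ basis vectors. We also keep a set of candidates for $\iota(n+1)$. Initially $n=0$ and the candidates are $1,\dots,K-1$. A query $(i,z)$ is handled as follows.

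- If $i$ is one of several candidates, remove it.
- If $i$ is the only candidate, put $\iota(n+1)=i$. Choose a unit vector $u_{n+1}$ orthogonal to all vectors already chosen and to all query points so far, including $z$. Increase $n$ by one and make all labels other than $i$ candidates.
- If $i$ is not a candidate, change nothing.

Each increase of $n$ takes at least $K-1$ queries, so $n\le\kappa$ throughout. After the output, take $\iota(n+1)$ among the remaining candidates and complete the labels with consecutive ones distinct. Choose the remaining orthonormal vectors orthogonal to all query points and to the output.

Consider a query $(i,z)$, and let $n$ be the counter just before it. The coordinates of $z$ satisfy $x_j=0$ for $j>n$. Therefore $(T_ix)_j=0$ for $j\ge n+2$, whatever the later labels are. Also $(T_ix)_{n+1}=0$ unless $\iota(n+1)=i$, and in that case $u_{n+1}$ is fixed at this very query. The second entry of the minimum in $\chi_i(x)$ equals $\sigma$. So each answer is determined when it is due, and it agrees with the final tuple. The output has the stated property by construction. □

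**Theorem 4.1.** *Let $K\ge2$, $L\ge6$ and $l_1>1$. Put*
$$\tau=\Big(\frac{\varepsilon}{2L}\Big)^{1/\Theta},\qquad\theta=\Big(\frac{25\varepsilon}{L}\Big)^{1/\Theta}=50^{1/\Theta}\tau .$$
*If $\varepsilon>0$ is so small that $\theta\le\frac12$ and $200\varepsilon^2\le l_1-1$, then*
$$\frac{K+m(5\theta^2)}{4\theta^2}\ \le\ Q(\varepsilon)\ \le\ \frac{33\,\big(K+m(\tau^2/16)\big)}{\tau^2}.$$
*The upper bound is achieved by the scheme of Theorem 3.1.*

*Proof.* **Step 1.** *The upper bound.*

Apply Theorem 3.2 with $x_0=0$, $M=4$, $e_{i,t}=4(l_t-1)$ and $\mu=\tau^2/2$. There are at most $32/\tau^2$ steps with residual above $\varepsilon$, and each costs at most $K+m(\tau^2/16)$ evaluations. Recognizing the first successful iterate costs $K$ more.

**Step 2.** *The parameters fit Lemma 4.1.*

With $\lambda=L/6$, (4.1) gives
$$8\lambda^2\sigma^{2\Theta}\le10\lambda^2\theta^{2\Theta}=\tfrac{6250}{36}\varepsilon^2\le l_1-1 .$$
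Moreover, at any point with $\max_i\chi_i\ge\sigma/2$, the tuple (4.3) has residual at least
$$\tfrac\lambda2(\sigma/2)^\Theta\ge\tfrac{L}{24}\theta^\Theta>\varepsilon.\tag{4.4}$$

**Step 3.** *$Q(\varepsilon)>\kappa\nu$.*

On $X=\mathbb R^{2d+1}\times\mathbb R$, define
$$T_i(v,a)=\big(Bv,\ (-1)^ih(v)\big),\qquad\chi_i(v,a)=\Big(h(v)-\big((-1)^ia\big)_+\Big)_+ .$$
Then $T_i^t(v,a)=(B^tv,(-1)^ih_t(v))$ and $\chi_i(T_i(v,a))=(h_2(v)-h_1(v))_+=0$. The squared diameter of $T_i(X)$ is at most $2+1+\sigma^2<4$. By Lemma 4.2(1) and (2), the hypotheses of Lemma 4.1 hold with $p=(p_B,0)$.

The resulting tuple (4.3) has the form required in Lemma 4.2(3), with $Y=\mathbb R\times\mathbb R^K$. So a method with at most $\kappa\nu$ queries can be forced to output a point with $h(v)=\sigma$. For $i=1$ or $i=2$ we have $(-1)^ia\le0$, and hence $\chi_i(v,a)=\sigma$. By (4.4), the method fails.

**Step 4.** *$Q(\varepsilon)>\kappa(K-1)$.*

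Apply Lemma 4.1 to the mappings of Lemma 4.3. By parts (3) and (2) of that lemma, a method with at most $\kappa(K-1)$ queries can be forced to output a point with $\max_i\chi_i\ge\sigma/2$. It fails by (4.4).

Steps 3 and 4, together with (4.2), give the lower bound. □

For $l_t=1+t^{-\alpha}$ we have $m(\eta)=\lceil\eta^{-1/\alpha}\rceil$, which gives the following.

**Corollary 4.1.** *Let $K\ge2$, $L\ge6$ and $l_t=1+t^{-\alpha}$ with $\alpha>0$. For sufficiently small $\varepsilon$,*
$$Q(\varepsilon)\asymp K(L/\varepsilon)^{2/\Theta}+(L/\varepsilon)^{\frac2\Theta\left(1+\frac1\alpha\right)},$$
*with constants depending only on $\Theta$ and $\alpha$.* □

When $K=1$ or $l_1=1$, the Hölder order no longer affects the answer.

**Theorem 4.2.** *There are absolute constants $L_0,\Lambda\ge3$ with the following property. If $K=1$ or $l_1=1$, and if $L\ge L_0$ and $0<\varepsilon\le1/(2\Lambda)$, then*
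$$\frac{K+m(5\Lambda^2\varepsilon^2)}{4\Lambda^2\varepsilon^2}\ \le\ Q(\varepsilon)\ \le\ \frac{129\,\big(K+m(\varepsilon^2/64)\big)}{\varepsilon^2}.$$

*Proof.* **Step 1.** *The upper bound.*

Run the scheme with $x_0=0$, $M=4$ and $e_{i,t}=4(l_t-1)$.

If $l_1=1$, every step with $\rho(x_n)>\varepsilon$ has $t_n=1$ and $\Delta(x_n,y_n)\ge\varepsilon^2/2$. By (3.3) there are at most $32/\varepsilon^2$ such steps. Each costs $K+1$ evaluations, and the final check costs $K$.

If $K=1$, interrupt the scheme as soon as an evaluation finds a point $z$ with $\|z-Sz\|\le\varepsilon$, and output $z$. Until then, the two orbit points in (3.2) are more than $\varepsilon$ apart, so $D_{n,t}\ge\varepsilon^2/8$. Hence every step, including the interrupted one, costs at most $1+m(\varepsilon^2/64)$ evaluations. By (3.3), at most $128/\varepsilon^2$ steps are completed.

**Step 2.** *A hard example with one mapping.*

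By [17], the unit sphere of $\ell^2$ is a Lipschitz retract of the unit ball. Composing such a retraction with the projection onto the ball gives a map $\pi$ from $\ell^2$ onto the sphere, with $\pi(s)=s/\|s\|$ for $\|s\|\ge1$. Let $\Lambda\ge3$ be a Lipschitz constant of $\pi$. Since $\pi(-\pi(s))=-\pi(s)$,
$$2=\|\pi(s)-\pi(-\pi(s))\|\le\Lambda\|s+\pi(s)\|.\tag{4.5}$$

Put $P_a(s)=a\,\pi(s/a)$ for $a>0$, and $P_0=0$. Then $\|P_a(s)\|=a$, and $P_a$ is $\Lambda$-Lipschitz. We also have
$$\|P_{a'}(s)-P_a(s)\|\le(1+\Lambda)(a'-a),\qquad 0\le a<a'.$$
Indeed, if $a=0$ or $\|s\|\ge a'$, the left side equals $a'-a$. Otherwise it is at most $(a'-a)+a\Lambda\|s\|(1/a-1/a')$.

Take $\theta=\Lambda\varepsilon$ and define $S(v,s)=(Bv,-P_{h(v)}(s))$ on $\mathbb R^{2d+1}\times\ell^2$. Because $h_t$ is nonincreasing in $t$,
$$S^t(v,s)=\Big(B^tv,\ (-1)^tP_{h_t(v)}\big(P_{h_1(v)}(s)\big)\Big).$$
So the Lipschitz constants of all the $S^t$, and the diameters of their ranges, are bounded by an absolute constant $L_0\ge3$. Hence the iterates are Hölder of every order $\Theta\le1$ with constant $L_0$. By Lemma 4.2, the tuple $(S,\dots,S)$ is admissible, with $p=(p_B,0)$.

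**Step 3.** *The lower bound.*

By (4.5), the residual of $S$ is at least $2\sigma/\Lambda>\varepsilon$ wherever $h(v)=\sigma$. Lemma 4.2(3) gives $Q(\varepsilon)>\kappa\nu$.

If $K\ge2$, use also Lemma 4.3 with $\lambda=0$. The tuple $(x,b)\mapsto(T_ix,0)$ is admissible by part (1), and its residual at the forced output is at least $\sigma/2>\varepsilon$. So $Q(\varepsilon)>\kappa(K-1)$. Now apply (4.2). □

**Remark 4.1.** For $1<p\le2$, the space $L^p(0,1)$ has modulus of convexity of power type $2$. It also contains an isometric copy of $\ell^2$, spanned by independent Gaussian variables, on which $\phi(x,y)=\|x-y\|^2$. Taking this subspace as $C$ transfers Theorem 4.1. So, under the assumptions of that theorem, the order in Corollary 3.1 is optimal in these spaces too.

**Remark 4.2.** The residual cannot be replaced by the distance to the solution. In Step 3 of the proof of Theorem 4.1, the output has $y=0$ while the solution has $y=1$, and $\kappa\nu$ can be made arbitrarily large within the same admissible class.

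We do not claim optimality for $q>2$, for randomized methods, or for the number of resolvents and projections.
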